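# The Sample Cost of Removing Bias from Smooth Merit Functions of Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The Regularized Nikaido-Isoda (RNI) function turns the search for First-order Nash Equilibria (FNE) into a smooth minimization problem, but its stochastic gradients are biased. We determine how far a different merit function can reduce this bias. We consider games on compact convex sets with smooth sample payoffs and bounded noise variance. A merit function must be defined on the strategy space, vanish at the FNEs, dominate the squared stationarity residual, and have a Lipschitz gradient with a constant that is uniform over the class. Its gradient estimator may draw an adaptive, random number of fresh samples.

For the best such merit function, a small bias $\epsilon$ with variance $V\in[\epsilon,1]$ costs $\Theta(V^{-1}\log(1/\epsilon))$ samples in expectation. In particular, none admits unbiased gradients with uniformly bounded variance and cost. The lower bound holds for strongly convex-strongly concave games with one variable per player and inactive constraints. The upper bound is attained by a new merit function, which depends on the noise distribution. For the RNI function itself the cost is $\Theta(V^{-1}\log^2(1/\epsilon))$, provided the dimension may grow like $\log(1/\epsilon)$. The same example shows that the squared logarithm in multilevel Monte Carlo estimation of proximal points is necessary.

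## 1 INTRODUCTION

We study stochastic two-player zero-sum games

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y),\qquad f(x,y)=\mathbb E[F(x,y;w)]. \tag{1}$$

Write $z=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y$ and $\xi_f=(\nabla_xf,-\nabla_yf)$. A point $z^*\in\mathcal Z$ is a *First-order Nash Equilibrium (FNE)* if $\langle \xi_f(z^*),z-z^*\rangle\ge0$ for all $z\in\mathcal Z$. Equivalently, it is a zero of the residual

$$R_f(z)=\|z-\mathrm{proj}_{\mathcal Z}(z-\xi_f(z))\|. \tag{2}$$

One way to look for an FNE is to run stochastic gradient descent on a merit function whose minimizers are the FNEs. The standard analysis of this method asks for a Lipschitz gradient and an unbiased gradient estimator. In stochastic minimization, the objective supplies both.

For games, Tsaknakis and Hong (2021) showed that the RNI function has a Lipschitz gradient whenever $f$ does. Their estimator is biased, and their method is shown to reach only a neighborhood of a stationary point. The Hamiltonian $\frac12\|\nabla f\|^2$ has an unbiased gradient estimator, but its smoothness depends on third derivatives of $f$. Their Table 1 records this contrast. We ask whether some reformulation has both properties and, if not, how cheaply the bias can be made small.

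### 1.1 Related Work

**Merit Functions for (F)NE.** The function of Nikaidô and Isoda (1955) was regularized for convex games by Gürkan and Pang (2009) and von Heusinger and Kanzow (2009). The latter also use the difference of two RNI functions, a device that we borrow. Tsaknakis and Hong (2021) treat non-convex stochastic games. With batches of size $n$, their estimator has bias $O(n^{-1/2})$ and variance $O(1/n)$.

Other choices include the gradient-based function of Raghunathan et al. (2019), the Hamiltonian (Abernethy et al., 2019; Loizou et al., 2020), and the two-sided proximal merit function of Su et al. (2026). For normal-form games, Gemp et al. (2024) give a loss with unbiased estimators. They handle boundary equilibria approximately, through entropy regularization, and trace the bias of earlier losses to maxima and projections. The obstruction that we find is present even when no constraint is active.

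**Bias Reduction and Its Limits.** Randomized multilevel Monte Carlo gives unbiased estimators of smooth functions of a mean (Blanchet and Glynn, 2015). Asi et al. (2021) apply it to proximal points and Moreau envelope gradients. In our normalization, they need $O(V^{-1}\log^2(1/\epsilon))$ samples, while the standard mean-square lower bound is $\Omega(1/V)$.

In statistics, Wolfowitz (1947) extended the Cramér-Rao inequality to sequential sampling. Doss and Sethuraman (1989) and Hirano and Porter (2012) give obstructions to unbiased or nearly unbiased estimation. In those results the target is prescribed. Here the designer also chooses the target, namely the merit function.

### 1.2 Contributions

Under the normalized assumptions of Section 2, for small bias $\epsilon$ and variance $V\in[\epsilon,1]$, we prove the following.

- Every merit function with quadratic growth in the residual and a uniformly Lipschitz gradient needs $\Omega(V^{-1}\log(1/\epsilon))$ expected samples per gradient estimate (Theorem 1). The hard games are two-dimensional and well conditioned, and each has a unique, interior equilibrium.

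- A new merit function attains this bound in every dimension and for all compact convex strategy sets in the class (Theorem 2). It depends on the noise distribution. We count samples only, and solve the strongly convex subproblems on each batch exactly.

- The RNI function needs $\Theta(V^{-1}\log^2(1/\epsilon))$ samples, with hard instances in dimension $O(\log(1/\epsilon))$ (Theorem 3). The lower bound also applies to proximal points, so it matches the upper bound of Asi et al. (2021).

| | *Hamiltonian* | *RNI* | *Best smooth merit function* |
|---|---|---|---|
| Constraints | NO | YES | YES |
| Uniformly Lipschitz gradient | NO | YES | YES |
| Unbiased at bounded variance and cost | YES | **Impossible** | **Impossible** |
| Expected samples | $O(V^{-1})$ | $\Theta(V^{-1}\log^2\frac1\epsilon)$ | $\Theta(V^{-1}\log\frac1\epsilon)$ |

Table 1: Cost of one gradient estimate. The Hamiltonian column concerns unconstrained games, on regions where the gradient is bounded.

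## 2 SMOOTH MERIT FUNCTIONS FOR FNE

### 2.1 Formulation

We use the assumptions of Tsaknakis and Hong (2021), with the constants normalized. The letters $c,C$ denote positive absolute constants, which may change between occurrences and never depend on the dimension.

**Assumption 1.** *The game (1) has the following properties.*

1. *The sets $\mathcal X,\mathcal Y$ are convex and compact with non-empty interior, and $\mathrm{diam}\,\mathcal Z\le4$.*
2. *Each $F(\cdot\,;w)$ is $C^2$ and has a $4$-Lipschitz gradient.*
3. *For every $z\in\mathcal Z$, $\mathbb E\nabla F(z;w)=\nabla f(z)$ and $\mathbb E\|\nabla F(z;w)-\nabla f(z)\|^2\le4$.*

**Definition 1.** *A $\Lambda$-smooth reformulation of a family of games assigns to each game a function $M:\mathcal Z\to\mathbb R$ such that $M=0$ at the FNEs, $M\ge R_f^2$, and $\nabla M$ is $\Lambda$-Lipschitz.*

The function $M$ may depend arbitrarily on $f$ and on the distribution of the noise.

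An *estimator* receives a point $z$ and draws independent samples, each of which reveals the whole function $F(\cdot\,;w)$. It knows the family and the strategy sets, and may use internal randomness. After a stopping time $\tau$ it returns a vector $G$.

**Definition 2.** *Let $N\ge1$. An $(\epsilon,V,N)$-estimator for $M$ satisfies, for every game in the family and every $z\in\mathcal Z$,*

$$\|\mathbb EG-\nabla M(z)\|\le\epsilon,\qquad \mathbb E\|G-\mathbb EG\|^2\le V,\qquad \mathbb E\tau\le N.$$

Lower bounds in this model therefore cover estimators that use Hessians or query a sample many times.

### 2.2 Properties of the RNI Function

For $L>4$, the RNI function is

$$P^L_f(z)=\max_{z'=(x',y')\in\mathcal Z}\Big\{f(x,y')-f(x',y)-\tfrac L2\|z'-z\|^2\Big\}.$$

Let $\bar z_L=(\bar x,\bar y)$ be the unique maximizer. By Tsaknakis and Hong (2021, Propositions 1 and 2 and Lemma 1), $P_f^L$ is nonnegative, vanishes exactly at the FNEs, and has gradient

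$$\nabla P_f^L(z)=L(\bar z_L-z)+\big(\nabla_xf(x,\bar y),-\nabla_yf(\bar x,y)\big), \tag{3}$$

which is $C$-Lipschitz for $L\in\{8,16\}$. We write $P_f=P_f^8$ and $D_f=P_f^8-P_f^{16}$.

**Lemma 1.** *If $f$ is $C^2$ with a $4$-Lipschitz gradient, then $cR_f^2\le D_f\le CR_f^2$, $\|\nabla D_f\|\le CR_f$, and $\nabla D_f$ is $C$-Lipschitz.*

*Proof.* Let $L\in\{8,16\}$. Optimality gives $\bar z_L=\mathrm{proj}_{\mathcal Z}(z-\tilde\xi/L)$, where $\tilde\xi=(\nabla_xf(\bar x,y),-\nabla_yf(x,\bar y))$. Since $\|\tilde\xi-\xi_f(z)\|\le4\|\bar z_L-z\|$, the quantity $\|\bar z_L-z\|$ is within a factor $2$ of $\|z-\mathrm{proj}_{\mathcal Z}(z-\xi_f(z)/L)\|$. The latter lies in $[R_f(z)/L,R_f(z)]$, by the standard monotonicity of projected steps in the stepsize.

Substituting each maximizer into the other problem gives

$$4\|\bar z_{16}-z\|^2\le D_f(z)\le4\|\bar z_8-z\|^2.$$

This proves the first claim. The second follows by subtracting the two instances of (3), and the third from the Lipschitz property of (3). □

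Since $P_f\ge D_f$, a constant multiple of the RNI function is a $C$-smooth reformulation.

## 3 LOWER BOUND FOR EVERY SMOOTH MERIT FUNCTION

### 3.1 Preliminaries

Let $h\in C^\infty(\mathbb R)$ satisfy $h'(0)=0$ and $1\le h''\le2$. On $\mathcal Z=[-1,1]^2$ consider

$$F(x,y;w)=h(x)+xy-h(y)+w_1x-w_2y. \tag{4}$$

The sample $w\in\{\pm1\}^2$ has law $\mu_\theta(w)=\frac14(1+\langle\theta,w\rangle)$, where $\|\theta\|\le\frac12$. Its mean is $\theta$, which is the only unknown. These games satisfy Assumption 1, and

$$\xi_f(z)=\Phi(z)+\theta,\qquad \Phi(x,y)=(h'(x)+y,\;h'(y)-x).$$

The map $\Phi$ is $1$-strongly monotone and $3$-Lipschitz, with $\Phi(0)=0$. Hence the FNE is unique, solves $\Phi(z)=-\theta$, and has norm at most $\frac12$.

For a bounded function $u$ of $\theta$, we measure its distance from the affine maps at scale $r$ by

$$\beta(u;\theta_0,r)=\frac1r\,\min_{A\text{ affine}}\ \sup_{\|\theta-\theta_0\|\le r}\|u(\theta)-A(\theta)\|.$$

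Square sums of such numbers are classical in analysis (Dorronsoro, 1985). The next result bounds this sum for the mean of any sequential estimator. A number is *dyadic* if it is an integer power of $2$.

**Proposition 1.** *Suppose an estimator, run at a fixed point, has variance at most $V$ and expected sample size at most $N$ under every $\mu_\theta$. Let $u(\theta)=\mathbb E_\theta G$, $\|\theta_0\|\le\frac15$ and $r_*=1/(20\sqrt N)$. Then*

$$\sum_{r\le r_*,\ r\text{ dyadic}}\beta(u;\theta_0,r)^2\le CVN.$$

*Proof.* Write $\mathbb E_v,\mathbb P_v$ for the law with parameter $\theta_0+v$. After subtracting a constant from $G$, assume $u(\theta_0)=0$. The likelihood ratio of $t$ samples is

$$\mathcal L_t=\prod_{i\le t}(1+\langle v,s(w_i)\rangle),\qquad s(w)=\frac{w}{1+\langle\theta_0,w\rangle}.$$

Here $\mathbb E_0s=0$ and $\|s\|\le2$. Put

$$S_t=\sum_{i\le t}s(w_i),\qquad Z_t=\max\Big\{\sqrt t,\ \max_{i\le t}\|S_i\|\Big\},\qquad Z=Z_\tau.$$

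Doob's inequality and Wald's identity give $\mathbb E_0Z^2\le17N$.

Fix $r\le r_*$ and $\|v\|\le r$, and let $E=\{rZ\le1\}$. Let $\kappa$ be the first time at which $rZ_t>1$. This stopping time is bounded, $E^c=\{\tau\ge\kappa\}$, and $\mathcal L_\kappa\le\exp\langle v,S_\kappa\rangle\le\exp(1+2r)<4$. Therefore

$$\mathbb P_v(E^c)\le4\,\mathbb P_0(E^c)\le68Nr^2<\tfrac14 .$$

Now decompose

$$u(\theta_0+v)=\mathbb E_0[G\mathcal L_\tau\mathbf 1_E]+\mathbb E_v[G\mathbf 1_{E^c}]. \tag{5}$$

On $E$ we have $\mathcal L_\tau\le3$. By Cauchy-Schwarz, $U=\|u(\theta_0+v)\|$ satisfies $U\le3\sqrt V+\frac12(\sqrt V+U)$, so $U\le7\sqrt V$. The second term of (5) thus has norm at most $C\sqrt{V\,\mathbb P_0(E^c)}$.

On $E$, put $a=\langle v,S_\tau\rangle$, so that $|a|\le rZ\le1$. The inequalities $b-b^2\le\log(1+b)\le b$, valid for $|b|\le\frac12$, give $a-4r^2\tau\le\log\mathcal L_\tau\le a$. Hence $|\mathcal L_\tau-1-a|\le12r^2Z^2$ on $E$.

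The event $E$ does not depend on $v$, so $v\mapsto\mathbb E_0[G(1+\langle v,S_\tau\rangle)\mathbf 1_E]$ is affine. Comparing it with (5) by Cauchy-Schwarz yields

$$\beta(u;\theta_0,r)^2\le CV\,\mathbb E_0\min\{r^2Z^4,\,r^{-2}\}.$$

The sum of the minimum over all dyadic $r$ is at most $\frac83Z^2$, and the claim follows. □

### 3.2 Nonlinearity Forced by the Coupling

Suppose the gradient of a merit function for (4) were affine in $\theta$. Since it vanishes at equilibrium, it would equal $K(z)(\Phi(z)+\theta)$ for some matrix $K(z)$. Smoothness makes $K$ nearly constant on small squares. We show that this is inconsistent with being a gradient. A similar use of integrability appears in Osband's principle for scoring functions (Fissler and Ziegel, 2016).

**Lemma 2.** *Let $p,q\in C^1[-1,1]$ vanish at $0$, have derivatives in $[1,2]$, and satisfy $p(1)+p(-1)\ge\frac12$ and $q(1)+q(-1)\ge\frac12$. Set $\Psi(x,y)=(p(x)+y,\,q(y)-x)$. Let $m\in C^1([-1,1]^2)$ satisfy $m(0,0)=0$ and $m(1,0),m(0,1)\ge1$. Then, for every $2\times2$ matrix $K$,*

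$$\delta:=\sup_{[-1,1]^2}\|\nabla m-K\Psi\|\ge\tfrac1{86}.$$

*Proof.* The curl of $K\Psi$ is $K_{21}p'(x)-K_{12}q'(y)-\mathrm{tr}K$. A gradient has zero circulation, so Green's theorem on the four unit squares gives

$$|K_{21}a-K_{12}b-\mathrm{tr}K|\le4\delta\quad\text{for }a\in\{p(1),-p(-1)\},\ b\in\{q(1),-q(-1)\}.$$

The two values of $a$ lie in $[1,2]$ and differ by at least $\frac12$, and the same holds for $b$. Hence $|K_{12}|,|K_{21}|\le16\delta$ and $|\mathrm{tr}K|\le68\delta$.

We may assume $\delta<\frac19$. Integrating along the first axis gives

$$1\le m(1,0)\le K_{11}\int_0^1p-\tfrac12K_{12}+\delta .$$

Since $0<\int_0^1p\le1$, this forces $K_{11}\ge1-9\delta$. The second axis gives $K_{22}\ge1-9\delta$ in the same way. Thus $2-18\delta\le68\delta$. □

Call an interval $[a-r,a+r]$ *bent* if $h'(a+r)+h'(a-r)-2h'(a)\ge r/2$. Fix $\Lambda\ge2$ and $\eta=2^{-12}$, and let $B=2^k$ be the least power of $2$ with $B\ge2\Lambda/\eta$. For a $\Lambda$-smooth reformulation $(M_\theta)$ of (4), write $g_z(\theta)=\nabla M_\theta(z)$.

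**Lemma 3.** *Let $Q\subset[-\frac1{100},\frac1{100}]^2$ be a product of two bent intervals of half-length $r$, where $Br\le\frac1{20}$. Let $z_c$ be its center and $\theta_c=-\Phi(z_c)$. Then some $z\in Q$ satisfies*

$$\sum_{i=3}^k\beta(g_z;\theta_c,2^ir)>\eta. \tag{6}$$

*Proof.* Suppose that (6) fails at every $z\in Q$. Let $K_{z,i}$ be the linear part of a best affine approximation of $g_z$ on the ball of radius $2^ir$ about $\theta_c$.

An affine map bounded by $b$ on a ball of radius $\rho$ has linear part of norm at most $b/\rho$. Comparing consecutive radii and summing gives $\|K_{z,3}-K_{z,k}\|\le3\eta$. Smoothness gives $\|g_z-g_{z_c}\|\le2\Lambda r$, so

$$\|K_{z,k}-K_{z_c,k}\|\le2\eta+2\Lambda/B\le3\eta.$$

With $K=K_{z_c,k}$, we obtain $\|K_{z,3}-K\|\le6\eta$ throughout $Q$.

The point $z$ is an interior minimizer of $M_{-\Phi(z)}$, so $g_z(-\Phi(z))=0$. Also $\|\Phi(z)-\Phi(z_c)\|\le5r$. Evaluating the approximation of radius $8r$ at $\theta_c$ and at $-\Phi(z)$ therefore gives

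$$\|\nabla M_{\theta_c}(z)-K(\Phi(z)-\Phi(z_c))\|\le16\eta r+30\eta r<r/86 .$$

For the game with parameter $\theta_c$, the projection in (2) is inactive on $Q$. Hence $M_{\theta_c}(z)\ge\|\Phi(z)-\Phi(z_c)\|^2\ge\|z-z_c\|^2$ there. The functions

$$m(\zeta)=r^{-2}M_{\theta_c}(z_c+r\zeta),\qquad \Psi(\zeta)=r^{-1}\big(\Phi(z_c+r\zeta)-\Phi(z_c)\big)$$

now contradict Lemma 2. □

### 3.3 Theoretical Analysis

Lemma 3 yields one point and one block of scales, whereas Proposition 1 sums over many scales at a single point. Moreover, $h$ has to be fixed before the merit function is chosen. We therefore build a tree of bent intervals, dense enough to follow whichever points Lemma 3 produces.

**Theorem 1.** *Let $\Lambda\ge2$, $N\ge1$ and $0<\epsilon\sqrt N\le\Lambda^{-C}$. There is a function $h$ as in Section 3.1 with the following property. If a $\Lambda$-smooth reformulation of the games (4) has an $(\epsilon,V,N)$-estimator, then*

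$$VN\ \ge\ \frac{c}{\log^2\Lambda}\,\log\frac1{\epsilon\sqrt N}.$$

*Proof.* Let $r_1$ be the largest dyadic number with $2Br_1\le r_*$, and put $r_{j+1}=r_j/(16B)$. Let $n$ be the largest index with $\eta r_n\ge2\epsilon$. We have $r_j\ge(16B)^{-j}/(5\sqrt N)$ and $k\le C\log\Lambda$. The hypothesis on $\epsilon$ thus gives

$$n\ge\frac{c}{\log\Lambda}\log\frac1{\epsilon\sqrt N}. \tag{7}$$

*Construction of $h$.* Generation $1$ consists of $[-r_1,r_1]$. Cut each interval of generation $j\le n$ into $B$ equal pieces. The concentric subinterval of half-length $r_{j+1}$ in each piece belongs to generation $j+1$. It occupies $\frac1{16}$ of its piece.

Start from the constant function $1$. For $j=1,\dots,n$ in turn, reset it to $1$ on the left half and to $2$ on the right half of every interval of generation $j$. Later resets affect at most $\frac1{16}$ of each half. In the final function, the integral over the right half therefore exceeds that over the left half by at least $\frac78r_j$.

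Let $h''$ be a sufficiently fine mollification of this function, with $h(0)=h'(0)=0$. Then $1\le h''\le2$, and all intervals of generations $1,\dots,n$ are bent.

*Choice of the point.* Now take any reformulation and estimator as in the statement. Put $Q_1=[-r_1,r_1]^2$. Given $Q_j$, let $\theta_j$ be the value of $-\Phi$ at its center, and let $z_j\in Q_j$ satisfy (6). For each coordinate of $z_j$, take a piece containing it. Let $Q_{j+1}$ be the product of the two generation-$(j+1)$ intervals in these pieces.

Pick $z_\circ\in Q_{n+1}$ and put $\theta_\circ=-\Phi(z_\circ)$, so that $\|\theta_\circ\|\le\frac15$. For every $j\le n$,

$$\|z_\circ-z_j\|\le3r_j/B,\qquad\|\theta_\circ-\theta_j\|\le5r_j.$$

*Summation over scales.* Let $u(\theta)$ be the mean of the estimator at $z_\circ$. Uniformly in $\theta$,

$$\|u-g_{z_j}\|\le\epsilon+3\Lambda r_j/B\le2\eta r_j.$$

For $i\ge3$, the ball of radius $2^ir_j$ about $\theta_j$ lies in the ball of radius $2^{i+1}r_j$ about $\theta_\circ$. Consequently, for $3\le i\le k$,

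$$\beta(g_{z_j};\theta_j,2^ir_j)\le2\beta(u;\theta_\circ,2^{i+1}r_j)+2^{1-i}\eta.$$

Summing and using (6) gives $\sum_{i=3}^k\beta(u;\theta_\circ,2^{i+1}r_j)\ge\eta/4$. By Cauchy-Schwarz, the squares of these terms sum to at least $\eta^2/(16k)$.

The radii used for generation $j$ are dyadic and lie in $[16r_j,2Br_j]$. These ranges are disjoint and bounded by $r_*$. Proposition 1 gives $n\eta^2/(16k)\le CVN$, and (7) completes the proof. □

**Corollary 1.** *For no finite $\Lambda,V,N$ does the class of Assumption 1 have a $\Lambda$-smooth reformulation with a $(0,V,N)$-estimator.*

*Proof.* Such an estimator would be an $(\epsilon,V,N)$-estimator for every $\epsilon>0$. Let $\epsilon\to0$ in Theorem 1. □

**Remark 1.** If $N=O(n)$ and $V=O(1/n)$, Theorem 1 forces $\epsilon=\Omega(n^{-1/2})$ for fixed $\Lambda$. At its cost and variance, the estimator of Tsaknakis and Hong (2021) thus has the optimal order of bias among all smooth reformulations.

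**Remark 2.** Both uniform smoothness and the coupling are essential. On (4), the function $\|\Phi(z)+\theta\|^2$ meets every other requirement and has an unbiased one-sample gradient estimator. If the term $xy$ is deleted, then $4(h(x)+h(y)+\langle\theta,z\rangle)$, minus its minimum, meets all the requirements and again has such an estimator.

## 4 PROPOSED MERIT FUNCTION AND ESTIMATOR

### 4.1 Preliminaries

We return to arbitrary games satisfying Assumption 1. The proposed merit function is a sum over scales. Each term tests whether the residual has a given order of magnitude, using a batch just large enough for that test.

By Lemma 1, we can fix a smooth $\psi:\mathbb R\to[0,1]$, compactly supported in $(0,\infty)$, and an absolute constant $b\ge2$ with the following properties. For every $f$ as in that lemma and every $r>0$,

$$R_f/r\in[\tfrac14,2]\ \Rightarrow\ \psi(D_f/r^2)=1,\qquad D_f/r^2\in\mathrm{supp}\,\psi\ \Rightarrow\ R_f/r\in[\tfrac1b,b].$$

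Put $A=\lceil4b^2\rceil$. For $j\ge0$, let $r_j=4\cdot2^{-j}$ and $n_j=A4^j$. Let $\hat f_j$ be the average of $n_j$ sample payoffs, and define

$$Y_j(z)=\psi\big(D_{\hat f_j}(z)/r_j^2\big),\qquad p_j(z)=\mathbb EY_j(z).$$

Let $\chi(p)=a\,(p-\frac23)_+^3$ and $\gamma(p)=\int_0^p\chi(s)(2-1/s)\,ds$, with $a>0$ chosen so that $\gamma(\frac34)=1$. The merit function is

$$M(z)=\sum_{j\ge0}r_j^2\,\gamma(p_j(z)). \tag{8}$$

Call level $j$ *active* at $z$ if $\frac1{2b}<R_f(z)/r_j<2b$. At most $C$ levels are active at any point.

**Proposition 2.** *Suppose that Assumption 1 holds. Then $\|\nabla Y_j\|\le C/r_j$, and $p_j(z)\le\frac14$ whenever $j$ is inactive at $z$. Moreover, $R_f^2\le M\le CR_f^2$, and $\nabla M$ is $\Lambda_0$-Lipschitz for an absolute constant $\Lambda_0\ge2$.*

*Proof.* Projections are nonexpansive, so

$$\mathbb E|R_{\hat f_j}(z)-R_f(z)|^2\le4/n_j=r_j^2/(4A).$$

If $j$ is inactive, then $Y_j(z)\ne0$ requires a deviation of at least $r_j/(2b)$. Chebyshev's inequality gives $p_j(z)\le b^2/A\le\frac14$. Only active levels therefore contribute to (8), and $M\le CR_f^2$.

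If $R_f(z)>0$, choose $j$ with $R_f(z)\in[r_j/2,r_j]$, which is possible because $R_f\le4$. A deviation of at most $r_j/4$ gives $Y_j(z)=1$. Hence $p_j(z)\ge1-4/A\ge\frac34$, and $M(z)\ge r_j^2\ge R_f(z)^2$.

Wherever $D_{\hat f_j}/r_j^2\in\mathrm{supp}\,\psi$, Lemma 1 gives $\|\nabla D_{\hat f_j}\|\le Cr_j$. By the chain rule and the convexity of $\mathcal Z$, the gradient $\nabla Y_j$ is bounded by $C/r_j$ and is $(C/r_j^2)$-Lipschitz. The same bounds hold for $\nabla p_j=\mathbb E\nabla Y_j$. Thus

$$\nabla M=\sum_{j\ge0}r_j^2\gamma'(p_j)\nabla p_j, \tag{9}$$

where the $j$-th term is bounded by $Cr_j$ and is $C$-Lipschitz. For any two points, all but $C$ of the terms vanish at both. So the sum is Lipschitz with an absolute constant. □

### 4.2 Algorithm

The estimator chooses one level at random. A short random walk then discards inactive levels, at constant expected cost in batches. The factor $2-1/p$ in $\gamma'$ is the probability that this walk survives forever. Step 3 is the antithetic estimator of Blanchet and Glynn (2015). Every copy of $Y_J$ below is computed from a fresh batch.

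---

**Algorithm 1** Estimator of $\nabla M(z)$

**Input:** $z$ and an integer $T\ge1$.

1. Draw $J\ge0$ with $\mathbb P(J=j)=\pi_j=\frac34\,4^{-j}$. If $J>T$, return $0$.
2. Start a walk at $0$ and run it for at most $T$ steps. At each step, compute a copy of $Y_J(z)$, and move by $+1$ with that probability and by $-1$ otherwise. If the walk reaches $-1$, return $0$.
3. Draw $I\ge1$ with $\mathbb P(I=i)=2\cdot3^{-i}$, and compute $2^I$ copies of $Y_J(z)$. Let $Y$ be the first copy, $\bar Y$ the mean of all copies, and $\bar Y',\bar Y''$ the means of the two halves. Set
$$U=\chi(Y)+\tfrac{3^I}{2}\Big[\chi(\bar Y)-\tfrac12\chi(\bar Y')-\tfrac12\chi(\bar Y'')\Big].$$
4. Compute one copy of $\nabla Y_J(z)$.

**Output:** $G=\pi_J^{-1}r_J^2\,U\,\nabla Y_J(z)$.

---

By (3), no Hessian is needed.

### 4.3 Theoretical Analysis

**Theorem 2.** *On the class of Assumption 1, (8) is a $\Lambda_0$-smooth reformulation. For every $\epsilon\in(0,\frac12]$ and $V\in(0,1]$, it has an $(\epsilon,V,N)$-estimator with $N\le CV^{-1}\log(1/\epsilon)$.*

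*Proof.* The first claim is Proposition 2. Condition on $J=j$ and write $p=p_j(z)$. Steps 2, 3 and 4 use independent randomness.

Given $I=i$, the bracket in Step 3 is at most $C(\bar Y'-\bar Y'')^2$ in absolute value, so its second moment is at most $C4^{-i}$. The means of the brackets telescope. Hence $\mathbb EU=\chi(p)$ and $\mathbb EU^2\le C\sum_i(3/4)^i\le C$. The expected number of batches in this step is $2\sum_{i\ge1}(2/3)^i=4$.

The walk moves up with probability $p$. Let $\sigma$ be its hitting time of $-1$ when run indefinitely, and let $W(p)=\mathbb P(\sigma>T)$. We use two standard facts.

- If $p\le\frac14$, then $\mathbb E\sigma=1/(1-2p)\le2$, and so $W(p)\le2/T$.
- If $p\ge\frac23$, then $\mathbb P(\sigma=\infty)=2-1/p$. Hoeffding's inequality gives $0\le W(p)-(2-1/p)\le\sum_{t>T}e^{-t/18}\le Ce^{-T/18}$.

The mean of the output is $\mathbb EG=\sum_{j\le T}r_j^2W(p_j)\chi(p_j)\nabla p_j$. Since $\chi$ vanishes below $\frac23$, comparison with (9) gives

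$$\|\mathbb EG-\nabla M(z)\|\le Ce^{-T/18}+C2^{-T}.$$

Next, $r_j^2/\pi_j$ and $\pi_jn_j$ are absolute constants. Separating the active levels from the inactive ones, we get

$$\mathbb E\|G\|^2\le C\sum_{j\le T}W(p_j)\le C+C\,\frac{T+1}{T}\le C,$$

$$\mathbb E\tau\le C\sum_{j\le T}\big(1+\mathbb E[\min\{\sigma,T\}\mid J=j]\big)\le CT.$$

In the last sum, each active level contributes at most $T+1$ and each inactive level at most $3$. Take $T=\lceil C\log(1/\epsilon)\rceil$ and average $\lceil C/V\rceil$ independent runs. □

## 5 THE COST OF THE RNI FUNCTION

We now show that the RNI function is more expensive than (8) by a logarithmic factor. We place one hidden bit at each scale of a proximal point. Each bit is almost invisible until the sample size matches its scale. The hiding uses coset coding, as in the wire-tap channel of Ozarow and Wyner (1984).

**Lemma 4.** *For every sufficiently large even $d$, there are disjoint sets $\mathcal C_+,\mathcal C_-\subset\{\pm d^{-1/2}\}^d$ such that:*

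1. *Distinct points of $\mathcal C_+\cup\mathcal C_-$ are at distance at least $\frac12$.*
2. *For a uniformly random point of either set, any $\lfloor d/10\rfloor$ coordinates are independent and uniform.*

*Proof.* A Hamming ball of radius $d/10$ has at most $2^{0.47d}$ points. By a union bound over a random subspace, some $\mathcal C\subset\mathbb F_2^d$ of dimension $d/2$ has distance and dual distance greater than $d/10$. By counting, some $v$ has distance greater than $d/10$ from $\mathcal C$. Map $\mathcal C$ and $\mathcal C+v$ to sign vectors and normalize. The two distance bounds give property 1, and the dual distance gives property 2. □

**Theorem 3.** *Let $N\ge1$ and $0<\epsilon\sqrt N\le c$. There is a family of strongly convex-strongly concave games, satisfying Assumption 1 in dimension $O(\log(1/\epsilon))$, on which every $(\epsilon,V,N)$-estimator for $P_f$ satisfies*

$$VN\ge c\log^2\frac1{\epsilon\sqrt N}.$$

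*The same bound holds for estimating the proximal point $\bar x$ at $z=0$. Conversely, for $\epsilon\in(0,\frac12]$ and $V\in(0,1]$, there is an $(\epsilon,V,N)$-estimator for $P_f$ on the whole class with $N\le CV^{-1}\log^2(1/\epsilon)$.*

*Proof.* Let $\alpha\in(0,1)$ be a small absolute constant and $r_k=32^{-k}/\sqrt N$. Let $n$ be the largest index with $\alpha r_n\ge18\epsilon$, so that $n\ge c\log(1/(\epsilon\sqrt N))$. Choose $d=O(\log(1/\epsilon))$ such that Lemma 4 applies and $\delta:=e^{-d/200}\le\epsilon^4$.

*The games.* A *node* of depth $k\in\{1,\dots,n\}$ is a sequence $(u_1,\dots,u_k)$ of points of $\mathcal C_+\cup\mathcal C_-$. Let $s_i=\pm1$ record which set contains $u_i$. The position of the node is

$$a=\sum_{i\le k}r_i\,(u_i,\alpha s_i)\in\mathbb R^{d+1}.$$

Let $\mathbf e$ be the last basis vector. Fix a smooth $\omega$ that equals $1$ on $[0,\frac1{10}]$ and $0$ on $[\frac15,\infty)$, and set

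$$\phi(x)=\alpha\sum_{\text{nodes}}r_ks_k\,\langle\mathbf e,x-a\rangle\,\omega(\|x-a\|/r_k).$$

The terms of sibling nodes have disjoint supports, by Lemma 4. The support of a child lies within $2r_{k+1}<r_k/10$ of its parent, where the parent's term is affine. At any point, therefore, at most one term has a nonzero Hessian, and $\|\nabla^2\phi\|\le C\alpha$. We fix $\alpha$ so that this bound is at most $\frac1{18}$. Note also that $\phi$ vanishes near $0$.

Let $\mathcal X$ be the unit ball of $\mathbb R^{d+1}$, let $\mathcal Y=[-1,1]$, and define

$$F(x,y;w)=\tfrac12\|x\|^2-\tfrac19\phi(9x)-\langle(w,0),x\rangle-\tfrac12y^2.$$

The games are indexed by the nodes of depth $n$. For such a node, $w\in\{\pm d^{-1/2}\}^d$ has independent coordinates and mean $\theta=\sum_{k\le n}r_ku_k$. Assumption 1 holds, and $F$ is $\frac12$-strongly convex in $x$.

At the position $a$ of this node, $\nabla\phi(a)=\alpha\sum_kr_ks_k\mathbf e$, so $a=(\theta,0)+\nabla\phi(a)$. This is the optimality condition showing that the proximal point at $z=0$, with $L=8$, is $\bar x=a/9$. By (3),

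$$\langle\mathbf e,\bar x\rangle=\frac\alpha9\sum_kr_ks_k,\qquad\langle\mathbf e,\nabla_xP_f(0)\rangle=\frac{8\alpha}9\sum_kr_ks_k. \tag{10}$$

*The bits are hidden.* Choose the game at random, with $u_1,\dots,u_n$ independent and uniform on $\mathcal C_+\cup\mathcal C_-$. The two cosets have equal size, so the $s_k$ are independent fair signs. Put $t_k=\lfloor r_k^{-2}/1600\rfloor$ and condition on $(u_i)_{i\ne k}$.

After scaling by $\sqrt d$, coordinate $l$ of the first $t_k$ samples consists of independent signs with mean $m_l\pm r_k$. The choice of $\pm$ is the sign of coordinate $l$ of $u_k$, and $|m_l|+r_k\le\frac12$. The Kullback-Leibler divergence between the two cases is at most $\frac{16}3t_kr_k^2$. By Pinsker's inequality their total variation distance is at most $\frac1{20}$. The two laws can thus be written as $\frac{19}{20}\nu_l+\frac1{20}\nu_l^\pm$.

It follows that the first $t_k$ samples can be generated by reading $u_k$ only on a random set $S$, which contains each coordinate independently with probability $\frac1{20}$. If $|S|\le d/10$, the coordinates read are independent of $s_k$, by Lemma 4. Hoeffding's inequality gives $\mathbb P(|S|>d/10)\le\delta$.

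Let $\mathcal F_k$ be generated by $(u_i)_{i\ne k}$, the first $t_k$ samples and the internal randomness. We have shown that $\mathbb E|\mathbb E[s_k\mid\mathcal F_k]|\le\delta$. Since $|s_k|=1$, Cauchy-Schwarz gives

$$|\mathbb E[s_kX]|\le\sqrt{\delta\,\mathbb EX^2}\quad\text{for every }\mathcal F_k\text{-measurable }X. \tag{11}$$

*The lower bound.* Let $G$ now denote the $\mathbf e$-coordinate of the output at $z=0$, for either target in (10). Then

$$\mathbb EG^2\le V+1/N,\qquad \mathbb E[Gs_k]\ge\alpha r_k/9-\epsilon\ge\alpha r_k/18 .$$

Define

$$\Xi=\sum_{k\le n}r_k^{-1}s_k\mathbf 1\{\tau>t_k\},$$

and note that $\sum_kr_k^{-1}\le1/\epsilon$. Applying (11) to $X=G\mathbf 1\{\tau\le t_k\}$ gives

$$\mathbb E[G\Xi]\ge\alpha n/18-\sqrt{\mathbb EG^2}.$$

For $j<k$, apply (11) to $X=s_j\mathbf 1\{\tau>t_k\}$. This shows that the cross terms of $\mathbb E\Xi^2$ total at most $\sqrt\delta/\epsilon^2\le1$. For the diagonal terms, $\tau>t_k$ implies $r_k^{-2}<1600\tau$, and the numbers $r_k^{-2}$ grow geometrically. Hence $\mathbb E\Xi^2\le3200N+1$. By Cauchy-Schwarz,

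$$\alpha n/18\le\sqrt{V+1/N}\,\big(\sqrt{3200N+1}+1\big).$$

Thus $VN+1\ge cn^2$. When $\epsilon\sqrt N$ is below a small enough constant, $n$ is large enough to absorb the term $1$.

*The upper bound.* This is the multilevel construction of Asi et al. (2021). Let $g_i=\nabla P_{\hat f}(z)$, where $\hat f$ averages $2^i$ samples. By strong convexity, the empirical proximal point is within $\frac14\|\nabla_x\hat f(\bar x,y)-\nabla_xf(\bar x,y)\|$ of $\bar x$, and likewise for $\bar y$. Then (3) gives $\mathbb E\|g_i-\nabla P_f(z)\|^2\le C2^{-i}$.

Draw $I\ge1$ with $\mathbb P(I=i)=2^{-i}$. Return $g_0+2^I(g_I-g_{I-1})$ if $I\le T$, and $g_0$ otherwise. The bias is at most $C2^{-T/2}$, while the variance and the expected sample size are at most $CT$. Take $T=\lceil C\log(1/\epsilon)\rceil$ and average $\lceil CT/V\rceil$ runs. □

**Remark 3.** In the hard instance, the sample functions of $x$ are convex and have gradients bounded by $3$ on $\mathcal X$. The instance therefore lies in the setting of Asi et al. (2021). The squared logarithm in their Theorem 1 (minimizers) and Corollary 2 (Moreau envelope gradients) cannot be removed, even for smooth functions.

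**Corollary 2.** *Fix $\Lambda\ge\Lambda_0$. Let $\epsilon$ be sufficiently small in terms of $\Lambda$, and let $\epsilon\le V\le1$. On the class of Assumption 1, the optimal expected sample size for bias $\epsilon$ and variance $V$ is:*

1. *$\Theta(V^{-1}\log(1/\epsilon))$ for the best $\Lambda$-smooth reformulation, where the constant in the lower bound depends on $\Lambda$;*
2. *$\Theta(V^{-1}\log^2(1/\epsilon))$ for the RNI function.*

*Proof.* The upper bounds are in Theorems 2 and 3. If $N\ge\epsilon^{-3/2}$, then $VN\ge\epsilon^{-1/2}$ and both lower bounds hold. Otherwise $\epsilon\sqrt N\le\epsilon^{1/4}$, and Theorems 1 and 3 apply. □

## 6 CONCLUSION

Among merit functions on the strategy space with quadratic growth, a uniformly Lipschitz gradient excludes unbiased gradient estimation at uniformly bounded variance and cost. The bias in the RNI approach thus cannot be eliminated by choosing another merit function of this kind. Reducing it to $\epsilon$ costs one factor of $\log(1/\epsilon)$ for the best reformulation, and two for the RNI function.

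These bounds concern a single gradient estimate made from fresh samples. They do not cover auxiliary variables, slower than quadratic growth, or the reuse of samples across iterations. We also make no claim about stationary points of (8) other than its global minimizers. It remains open whether the factor $\log^2\Lambda$ in Theorem 1 is sharp, and whether a merit function that depends only on $f$ can attain the bound of Theorem 2.
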